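# Approximation-Stable Clustering by Matching and Peeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A clustering objective is often a stand-in for an unknown target partition. Balcan, Blum and Gupta proved that if every $(1+\alpha)$-approximate solution is $\epsilon$-close to the target, then a clustering of error $O(\epsilon+\epsilon/\alpha)$ can be found efficiently. Their theorem covers $k$-median, $k$-means and, for large clusters and $\alpha>1$, min-sum. For $k$-median with large clusters it gives error $\epsilon$.

In this paper we give a short proof of the whole theorem. A maximal matching exposes the structure of the instance, and one greedy procedure recovers it for all three objectives. The only outside ingredient is a constant-factor estimate of the optimal cost, used exactly where the original proof uses one.

## 1 Introduction

One usually optimizes a clustering objective in order to learn how the data should be grouped. Balcan, Blum and Gupta [BBG09] formalized the premise of this practice as the *$(c,\epsilon)$-property*: every $c$-approximate solution misclassifies at most an $\epsilon$ fraction of the points. They showed that the property suffices for accurate clustering, even when computing a $c$-approximation is NP-hard.

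In this paper we reprove their result in the following form.

**Theorem 1** *Fix $\alpha>0$. Suppose an $n$-point instance has the $(1+\alpha,\epsilon)$-property, and we are given $\epsilon$ but not the optimal cost. In polynomial time we can find:*

*(a) for $k$-median or $k$-means, a clustering of error $O(\epsilon+\epsilon/\alpha)$;*

*(b) for $k$-median, a clustering of error at most $\epsilon$, if all target clusters have at least $(2+10/\alpha)\epsilon n+2$ points;*

*(c) for min-sum, a clustering of error $O(\epsilon+\epsilon/\alpha)$, if all target clusters have more than $(6+80/\alpha)\epsilon n$ points.*

Part (a) is Theorems 8 and 10 of [BBG09], where the bound is abbreviated to $O(\epsilon/\alpha)$. Part (b) contains their Theorems 6 and 7, which require size $(3+10/\alpha)\epsilon n+2$ when the optimal cost is known and $(4+15/\alpha)\epsilon n+2$ otherwise. Part (c) contains their min-sum result, which requires the $(2+2\alpha,\epsilon)$-property and size above $(6+120/\alpha)\epsilon n$.

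Three changes shorten the proof.

- **Count close pairs.** The original proof counts points that are cheap to move. Moving them all may merely permute the clusters, so a lengthy case analysis [BBG09, Lemma 19] selects which ones to move. We count *disjoint pairs* of nearby points from different clusters. Uniting such a pair creates a mistake under every numbering of the clusters, so there is nothing to select. Disjointness also means that no cluster more than doubles, which lets us treat min-sum directly.
- **Run the greedy procedure to the end.** If we keep removing sets after the first $k$, each cluster core gets a set of its own. A union bound then replaces the marking and charging argument. This one procedure replaces three algorithms.
- **Assign points to the nearest pivot.** This already gives error $\epsilon$ in part (b), without a common-neighbor graph or median distances.

### 1.1 Related Work

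**Work on the same theorem:** The journal version of [BBG09] is [BBG13], and [Rou14, Blu20] are expositions of the $k$-median argument. Gupta, Roughgarden and Seshadhri [GRS14] give another recovery algorithm, based on decomposing triangle-dense graphs. Awasthi et al. [ABB+19] extend the common-neighbor and median-distance steps to data with outliers.

**Work on stronger guarantees:** Balcan and Braverman [BB09] handle min-sum for every $c>1$, including small clusters when the optimal cost is known approximately. Thus Section 5 contributes a new proof of known results. Schalekamp, Yu and van Zuylen [SYZ10] show that, with large clusters, the $k$-median algorithm of [BBG09] also approximates the objective. Awasthi, Blum and Sheffet [ABS10] reach error $\epsilon$ under a weaker size condition than (b), through a considerably more involved approximation scheme.

**Ideas we reuse:** From [BBG09] we take the overall plan of finding well-separated cores by Markov's inequality and by perturbing the optimum. Greedy removal of a largest ball, certifying mistakes by disjoint sets, testing size times distance for min-sum, and raising a threshold until few points are uncovered also come from there. Our Lemma 7 is a variant of their Lemma 3(a). Voevodski et al. [VBR+11] apply the size-times-radius test to balls, and the pigeonhole step in Theorem 13(b) is the one used there and in [BBG09]. Covering a graph by the endpoints of a maximal matching is classical.

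## 2 Definitions and Preliminaries

Let $S$ be a set of $n\ge k$ points in a metric space $(X,d)$. A *clustering* $\mathcal C$ partitions $S$ into sets $C_1,\dots,C_k$, and $\mathcal C(x)$ is the index of the set containing $x$. As in [BBG09], clusters may be empty. The $k$-median, $k$-means and min-sum costs are

$$\sum_i\min_{c\in X}\sum_{x\in C_i}d(x,c),\qquad \sum_i\min_{c\in X}\sum_{x\in C_i}d(x,c)^2,\qquad \sum_i\sum_{x\in C_i}\sum_{y\in C_i}d(x,y).$$

We assume that the cost of a given clustering can be computed efficiently, as it can when $X$ is part of the input. Only the Appendix uses this.

There is an unknown target clustering $\mathcal C_T=\{T_1,\dots,T_k\}$. The number of *mistakes* of $\mathcal C$ is the minimum, over permutations $\sigma$ of $[k]$, of the number of points with $\sigma(\mathcal C(x))\ne\mathcal C_T(x)$. Its *error* is this number divided by $n$. We write $\mathrm{OPT}$ for the optimal cost.

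**Property 2 (The $(1+\alpha,\epsilon)$-property)** *No clustering of cost at most $(1+\alpha)\mathrm{OPT}$ makes more than $\epsilon n$ mistakes.*

We assume this property throughout. Fix an optimal clustering $\mathcal C^*=\{C_1^*,\dots,C_k^*\}$, numbered so that it differs from $\mathcal C_T$ on at most $\epsilon n$ points. Let $c_i$ be its centers, if the objective has centers. Let $w(x)$ be the contribution of $x$ to its cost, so that $\sum_x w(x)=\mathrm{OPT}$.

Let $W$ satisfy $\mathrm{OPT}/\beta\le W\le\mathrm{OPT}$, and put

$$m=\lfloor\epsilon n\rfloor+1,\qquad R=\alpha W/m.$$

When an algorithm uses no estimate of $\mathrm{OPT}$, we analyze it with $W=\mathrm{OPT}$ and $\beta=1$.

**Fact 3** *(a) A clustering of cost at most $\mathrm{OPT}+mR$ makes fewer than $m$ mistakes.*

*(b) For any $K>0$, at most $K\beta m/\alpha$ points have $w(x)>R/K$.*

**Proof:** Part (a) holds because $mR\le\alpha\mathrm{OPT}$ and $m>\epsilon n$. Part (b) is Markov's inequality; if $\mathrm{OPT}=0$ there are no such points. ■

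The results below are stated in terms of $m$ and hold for every $\epsilon\geq 0$. To deduce Theorem 1 we use $m\le\frac{10}{9}\epsilon n$, which holds when $\epsilon n\ge9$. The Appendix settles the remaining case, in which the instance can be solved exactly.

### 2.1 Two Combinatorial Lemmas

We say that a family of sets *misses* the points of $S$ outside its union. The first lemma produces the sets that we call *cores*.

**Lemma 4 (Matching)** *Fix $K>0$, and call $x$ good if $\mathcal C^*(x)=\mathcal C_T(x)$ and $w(x)\le R/K$. Let $G$ be a graph on the good points whose edges join different clusters of $\mathcal C^*$. Suppose that for any $m$ disjoint edges, some clustering of cost at most $\mathrm{OPT}+mR$ puts the two ends of each edge together. Then there are sets $X_i\subseteq C_i^*\cap T_i$ of good points, with no edges between them, that miss at most $3\epsilon n+K\beta m/\alpha$ points.*

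**Proof:** The ends of an edge lie in different target clusters. A clustering that unites them therefore misclassifies at least one of them, whatever the permutation. By Fact 3(a), a maximal matching of $G$ has at most $m-1\le\epsilon n$ edges. Delete its endpoints, so that no edge remains, and let $X_i$ be the surviving good points of $C_i^*$. We deleted at most $2\epsilon n$ points, and by Fact 3(b) at most $\epsilon n+K\beta m/\alpha$ points are not good. ■

The second lemma recovers the cores. For each objective and threshold $\tau\ge0$, we will declare certain subsets of $S$ to be *$\tau$-tight*. Singletons will always be tight.

---

**Algorithm 1** Peel($\tau$)

**Step 1:** Until no points remain, remove a largest $\tau$-tight subset of the remaining points, breaking ties arbitrarily. Call the removed *parts* $P_1,P_2,\dots$

**Step 2:** Output $P_1,\dots,P_k$, padded with empty sets if necessary. The points they miss are called *uncovered* and are assigned arbitrarily.

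---

A run *separates* disjoint sets $X_1,\dots,X_k$ if, for each nonempty $X_i$, the first part that meets $X_i$ meets no other $X_j$.

**Lemma 5 (Peeling)** *Suppose a run of Peel($\tau$) separates $X_1,\dots,X_k$, each $X_i$ is $\tau$-tight or empty, and these sets miss at most $b$ points. Then at most $b$ points are uncovered. If also $X_i\subseteq T_i$ for all $i$, the output makes at most $3b$ mistakes.*

**Proof:** For nonempty $X_i$, let $Q_i$ be the first part meeting it. These parts are distinct. Also $|Q_i|\ge|X_i|$, since $X_i$ was available when $Q_i$ was chosen. So the $Q_i$ miss at most $b$ points. Part sizes never increase, so $P_1,\dots,P_k$ are the $k$ largest parts, and they too miss at most $b$ points.

Hence all but $3b$ points lie in all three of $\bigcup_i X_i$, $\bigcup_i Q_i$ and $P_1\cup\dots\cup P_k$. Give $Q_i$ the index $i$ whenever it is among the first $k$ parts. Each such point is then classified correctly, because if it lies in $Q_i$ it lies in $X_i\subseteq T_i$. ■

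## 3 The $k$-Median Problem

In this section and the next, $P$ is *$\tau$-tight* if it has a *pivot* $v\in P$ with $d(v,x)\le\tau$ for all $x\in P$. A largest tight set is found by trying every pivot. The family of tight sets changes only at the *candidate thresholds* $d(x,y)$ for $x,y\in S$, which include $0$.

A tight set has diameter at most $2\tau$. Thus Peel($\tau$) separates any sets that are pairwise more than $2\tau$ apart.

### 3.1 Consequences of the $(c,\epsilon)$-Property

**Lemma 6** *Let $r=R/5$. There are cores $X_i\subseteq T_i$ that have diameter at most $2r$, are pairwise more than $4r$ apart, and miss at most $3\epsilon n+5\beta m/\alpha$ points.*

**Proof:** Use Lemma 4 with $K=5$, so that each good point is within $r$ of its center. Join good points in different clusters if their distance is at most $4r$. Given $m$ disjoint edges $\{x,y\}$, start from $\mathcal C^*$ and move each $x$ to the cluster of its partner $y$. The moved point is within $4r+r=R$ of its new center, so the cost rises by at most $mR$. ■

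When clusters are large, every point can be allowed a slack of $R$ simultaneously.

**Lemma 7** *Suppose all target clusters have at least $2m$ points.*

*(a) If $d(x,c_{\mathcal C(x)})\le w(x)+R$ for all $x$, then $\mathcal C(x)\ne\mathcal C_T(x)$ for at most $\epsilon n$ points.*

*(b) For $i\ne j$ we have $d(c_i,c_j)>R$.*

**Proof:** If (a) fails, choose $m$ points with $\mathcal C(x)\ne\mathcal C_T(x)$. Let $\mathcal H$ follow $\mathcal C$ on these points and $\mathcal C^*$ elsewhere. Then $\mathcal H$ differs from $\mathcal C_T$ on at least $m$ and fewer than $2m$ points. Its cost is at most $\mathrm{OPT}+mR$, so some $\sigma\circ\mathcal H$ differs from $\mathcal C_T$ on fewer than $m$ points.

It follows that $\sigma$ is not the identity, and that $\sigma(\mathcal C_T(x))\ne\mathcal C_T(x)$ for fewer than $3m$ points. But $\sigma$ moves at least two indices, whose target clusters hold at least $4m$ points. This is a contradiction.

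If (b) fails, move all of $C_i^*$ to cluster $j$. The result satisfies the hypothesis of (a), yet differs from $\mathcal C_T$ on all of $C_i^*\cap T_i$, which has more than $m$ points. ■

### 3.2 The Algorithm for Large Clusters

**Theorem 8** *Suppose all target clusters have at least $(2+9/\alpha)m$ points. Take the least candidate $\tau$ for which Peel($\tau$) leaves at most $6m/\alpha$ points uncovered, and let $F$ be the set of pivots of $P_1,\dots,P_k$, one per nonempty part. Assigning each point of $S$ to its nearest pivot in $F$ gives error at most $\epsilon$.*

**Proof:** We may assume $k\ge2$. Put $u=m/\alpha$, so that $\mathrm{OPT}=uR$ and $|C_i^*|\ge|T_i|-\epsilon n\ge9u$. The sets $\{x\in C_i^*:w(x)\le R/6\}$ miss at most $6u$ points and have diameter at most $R/3$. By Lemma 7(b) they are more than $2R/3$ apart. By Lemma 5, any run of Peel($R/3$) leaves at most $6u$ points uncovered. Hence $\tau\le R/3$.

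Let $f_i\in F$ be a pivot nearest to $c_i$, and let $\delta_i=d(c_i,f_i)$. At least $3u$ points of $C_i^*$ are covered. If $x_i$ minimizes $w$ among them, then $\delta_i\le w(x_i)+\tau$. For $i\ne j$ we have $3u\,(w(x_i)+w(x_j))\le\mathrm{OPT}=uR$, and so

$$\delta_i+\delta_j\le R/3+2\tau\le R.\tag{3.1}$$

By (3.1) and Lemma 7(b) the $f_i$ are distinct, so $F=\{f_1,\dots,f_k\}$. Give the cluster of $f_j$ the index $j$. If $x\in C_i^*$ is assigned to $f_j$ with $j\ne i$, then

$$d(x,c_j)\le d(x,f_j)+\delta_j\le d(x,f_i)+\delta_j\le w(x)+\delta_i+\delta_j\le w(x)+R.$$

Lemma 7(a) finishes the proof. ■

For $\epsilon n\ge9$ we have $(2+9/\alpha)m\le(2+10/\alpha)\epsilon n+2$, which gives Theorem 1(b).

**Remark.** Under the hypothesis of Theorem 8, the centers $F$ of *any* $8$-approximate solution work as well. Summing $\delta_i\le w(x)+d(x,F)$ over $C_i^*$, and likewise for $j$, gives $9u(\delta_i+\delta_j)\le9\,\mathrm{OPT}$. So $\delta_i+\delta_j\le R$, which is all that the last paragraph of the proof needs.

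### 3.3 The Algorithm for Arbitrary Cluster Sizes

**Theorem 9** *For $k$-median, Peel($2R/5$) makes at most $9\epsilon n+15\beta m/\alpha$ mistakes.*

**Proof:** The cores of Lemma 6 are $2r$-tight or empty, and are more than $4r$ apart. Apply Lemma 5. ■

To compute $R$ we need $W$. Like [BBG09], we use the fact that metric $k$-median and $k$-means, with centers chosen from $S$, have polynomial-time constant-factor approximation algorithms [AGK+04, ANSW17]. Restricting centers to $S$ loses a factor of at most $4$, since replacing a center by the nearest point of its cluster at most doubles each distance. So for an absolute constant $\beta$ we can compute a value in $[\mathrm{OPT},\beta\,\mathrm{OPT}]$, and dividing it by $\beta$ gives $W$. This yields Theorem 1(a) for $k$-median.

## 4 The $k$-Means Problem

For the other half of Theorem 1(a), only the radius changes.

**Theorem 10** *For $k$-means, Peel($2\sqrt R/5$) makes at most $9\epsilon n+75\beta m/\alpha$ mistakes.*

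**Proof:** Repeat the proof of Lemma 6 with $r=\sqrt R/5$ and $K=25$. A good point has $w(x)\le r^2$, so it is within $r$ of its center. A moved point pays at most $(5r)^2=R$. The resulting cores have diameter at most $2r$, are more than $4r$ apart, and miss at most $3\epsilon n+25\beta m/\alpha$ points. Apply Lemma 5. ■

## 5 The Min-sum Clustering Problem

For min-sum, each cluster has its own distance scale, inversely proportional to its size. We account for this in the definition of tightness and keep the same algorithm.

### 5.1 Structure of Min-sum Instances

Put $n_i=|C_i^*|$ and $D_i(x)=\sum_{z\in C_i^*}d(x,z)$, so that $w(x)=D_i(x)$ for $x\in C_i^*$. Summing the triangle inequality over $z\in C_i^*$ gives, for all $x,y\in S$,

$$n_i\,d(x,y)\le D_i(x)+D_i(y),\qquad D_i(x)\le n_i\,d(x,y)+D_i(y).\tag{5.1}$$

In this section $r=R/36$ and $b=3\epsilon n+36\beta m/\alpha$.

**Lemma 11** *There are cores $X_i\subseteq C_i^*\cap T_i$, missing at most $b$ points, such that each nonempty $X_i$ has diameter at most $2r/n_i$ and is more than $8r/n_i$ away from every other core.*

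**Proof:** Use Lemma 4 with $K=36$. The diameter bound follows from (5.1). For each $i$, join good points $x\notin C_i^*$ and $y\in C_i^*$ if $d(x,y)\le8r/n_i$. For such a pair, (5.1) gives $D_i(x)\le9r$.

Given $m$ disjoint edges, move each such $x$ to its partner's cluster. Departures do not raise the cost. If cluster $i$ receives $m_i>0$ points, then $m_i\le n_i$, because their partners are distinct. By (5.1), any two of these points are within $18r/n_i$. So the cost of cluster $i$ rises by at most

$$2m_i\cdot9r+m_i^2\cdot18r/n_i\le36r\,m_i=m_iR.$$

These bounds sum to $mR$, as Lemma 4 requires. ■

### 5.2 The Algorithm for Min-sum Clustering

Now call $P$ *$\tau$-tight* if it has a pivot $v\in P$ with $|P|\,d(v,x)\le\tau$ for all $x\in P$. To find a largest tight set, try each pivot and each size $s$, taking the $s$ remaining points nearest the pivot, starting with the pivot itself. The candidate thresholds are the numbers $s\,d(x,y)$ with $1\le s\le n$ and $x,y\in S$. Every nonempty core is $2r$-tight, since $|X_i|\le n_i$.

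**Lemma 12** *Let $\tau\le2r$, and let $X_i$ be a nonempty core with $|X_i|\ge n_i/2$. Then the first part $P$ of Peel($\tau$) that meets $X_i$ meets no other core.*

**Proof:** Otherwise two points of $P$ are more than $8r/n_i$ apart. One of them is more than $4r/n_i$ from the pivot, so $\tau>4r|P|/n_i$. Since $\tau\le2r$, this forces $|P|<n_i/2\le|X_i|$. Thus $X_i$ has a subset of $|P|+1$ points, all available when $P$ was chosen. That subset is tight, because $(|P|+1)\cdot2r/n_i\le4r|P|/n_i<\tau$. This contradicts the choice of $P$. ■

**Theorem 13** *(a) For min-sum with arbitrary cluster sizes, Peel($2r$) makes at most $6b$ mistakes.*

*(b) Let $b=3\epsilon n+36m/\alpha$, and suppose all target clusters have more than $2b$ points. Take the least candidate $\tau$ for which Peel($\tau$) leaves at most $b$ points uncovered. This run makes at most $2b$ mistakes.*

**Proof:** For (a), replace each core with $|X_i|<n_i/2$ by the empty set. Such a core is smaller than $C_i^*\setminus X_i$, so we discard at most $b$ points in total. By Lemma 12 the run separates the remaining cores. Apply Lemma 5 with $2b$ in place of $b$.

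For (b), we have $|X_i|\ge|T_i|-b>b\ge n_i-|X_i|$. So Lemma 12 applies to every core, and Lemma 5 applied to Peel($2r$) shows that $\tau\le2r$. The chosen run therefore separates the cores. Each core has more than $b$ points, so the first part meeting it is among $P_1,\dots,P_k$. These $k$ first parts are distinct, and each meets only its own core. Numbering them accordingly classifies every covered core point correctly, leaving at most $2b$ mistakes. ■

Part (b) uses no estimate of $\mathrm{OPT}$. For $\epsilon n\ge9$ we have $2b\le(6+80/\alpha)\epsilon n$, which gives Theorem 1(c).

**Remark.** Theorem 15 of [BBG09] is phrased for an intermediate objective, the balanced $k$-median cost $\sum_i|C_i|\sum_{x\in C_i}d(x,c_i)$. Theorem 13(b) holds for it too. Take $D_i(x)=n_i\,d(x,c_i)$, which satisfies (5.1). Only the cost estimate in Lemma 11 changes: a cluster of cost $A_i$ has cost at most $(1+m_i/n_i)(A_i+9rm_i)$ after the moves. Since $m_i\le n_i$ and $n_i\ge|T_i|-\epsilon n\ge2m/\alpha$, the total increase is at most $\frac\alpha2\mathrm{OPT}+18rm=mR$.

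## 6 Conclusions and Open Questions

The $O(\epsilon+\epsilon/\alpha)$ bounds all rest on the same two lemmas. An objective enters only through the cost of uniting disjoint nearby pairs and through the definition of a tight set. It would be interesting to know which other objectives admit this treatment.

Our argument leaves two further questions. Is there an equally short proof of error $\epsilon$ for $k$-means with large clusters? And can Theorem 13(a) be obtained without an estimate of the optimal cost?

## A Appendix

When $\epsilon n\ge9$, the algorithms above run in time bounded by a polynomial whose degree does not depend on $\alpha$. For smaller $\epsilon n$, the rounding from $\epsilon n$ to $m$, which [BBG09] does not track, is no longer negligible. The next lemma covers this range and completes the proof of Theorem 1.

**Lemma 14** *If $\epsilon n<9$, then for each of the three objectives an optimal clustering, and hence one of error at most $\epsilon$, can be found in polynomial time for fixed $\alpha$.*

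**Proof:** Here $m\le9$. Apply Theorem 9, 10 or 13(a) with $W=\mathrm{OPT}$. For some candidate $\tau$, Peel($\tau$) makes at most $18\epsilon n+216m/\alpha$ mistakes. Up to renumbering, its output therefore differs from $\mathcal C^*$ on at most $M=9(19+216/\alpha)$ points. Try every candidate $\tau$ and every reassignment of at most $M$ points, and return the cheapest of these $n^{O(1+1/\alpha)}$ clusterings. ■
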